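\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ProblemA}{(1-SPNI)}
\newcommand{\Problem}{(2-SPNI)}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\N}{\mathbb{N}}

\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{Short proofs for two player shortest path network interdiction on series-parallel graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we revisit the problem of deleting arcs from a network, subject to a budget, so that the distance from source to sink becomes large under two non-negative integer length functions at once. Busam, Sch\"afer and Ruzika proved three results for two-terminal series-parallel graphs: the decision version is \(\NP\)-complete, the number of non-dominated points can be exponential in the number of vertices, and all these points can be found in pseudopolynomial time. We obtain the first two results from one lemma on subset sums, and the third from one scalar recursion that needs no dominance test before its last step. The hardness result now holds for unit interdiction costs, and the running time loses its logarithmic factor.
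\end{abstract}

\end{frontmatter}

\section{Introduction}

In the shortest path network interdiction problem \ProblemA, a player wishes to travel from a source to a sink. An interdictor first spends a limited budget on deleting arcs, with the aim of making this journey as long as possible.

The problem is \(\NP\)-hard, cf.\ \cite{ball}, and exact algorithms for general networks are given in \cite{israeli}. With arbitrary lengths and costs it remains hard on series-parallel graphs, cf.\ \cite{baier}. With unit interdiction costs, dynamic programming solves it in polynomial time on two-terminal series-parallel graphs, see \cite{bazgan}, Theorem~6 and Remark~1 of the arXiv version.

The biobjective extension \Problem, in which two players have their own arc lengths, is due to \cite{busam}. For two-terminal series-parallel graphs, they show that its decision version is \(\NP\)-complete, that it is intractable, and that it can be solved in time \(\mathcal{O}(mB^2n^2L_{\max}^2\log(BnL_{\max}))\). Here \(n\) and \(m\) count the vertices and arcs, \(B\) is the budget and \(L_{\max}\) is the largest arc length. Their algorithm is carried over to maximum flows in \cite{schaefer}, with the same method of proof. We know of no other proofs of the three results.

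\paragraph{Our contribution}
We prove all three results by simpler arguments. The only outside result we need is the \(\NP\)-completeness of the subset sum problem.

In \cite{busam}, hardness and intractability have separate proofs. The first appeals to a modification of the reduction in \cite{ball}. The second restricts the set of strategies, counts the remaining ones and applies Stirling's formula. After fixing notation in Section~\ref{sec:problem}, we show in Section~\ref{sec:complexity} that the subset sums of any list of natural numbers can be realized as the non-dominated points of an instance. Both results can be read off from this. Moreover, hardness holds for unit costs, in contrast to the case of one player.

The algorithm of \cite{busam} maintains a set of non-dominated points for every budget and every graph in the decomposition. Its analysis needs a replacement argument to show that no point is lost, a bound on the size of these sets, and the algorithm of \cite{kung} to filter them. In Section~\ref{sec:spgraphs}, we use a table of numbers instead. One formula covers both compositions, and the time per composition is the square of the table size. This yields the bound \(\mathcal{O}(mB^2n^2L_{\min}^2)\), where \(L_{\min}\) is the smaller of the two players' largest arc lengths. For completeness, we also recover the original set-valued formulas. Section~\ref{sec:conclusion} concludes the article.

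Several ingredients are borrowed. The bottom-up pass through the decomposition tree is used in \cite{bazgan} and \cite{busam}. The chain of parallel arcs in Section~\ref{sec:complexity} is the intractability instance of \cite{busam} with other numbers, and the use of powers of two for such instances goes back to \cite{hansen}. Dummy elements serve in \cite{schaefer} to prove unit cost hardness of the flow problem. Indexing a table by all criteria but one is a standard device for multiobjective knapsack problems, cf.\ \cite{erlebach}.

\section{Preliminaries and problem formulation}\label{sec:problem}

Let \(\N=\{0,1,2,\ldots\}\). An instance \((G,l,c,B)\) of \Problem\ consists of a directed network \(G=(V,A)\) with source \(s\) and sink \(t\), lengths \(l=(l^1,l^2)\colon A\to\N^2\), interdiction costs \(c\colon A\to\N\) and a budget \(B\in\N\). Parallel arcs are allowed. We write \(n:=|V|\), \(m:=|A|\) and \(L^i:=\max_{a\in A}l^i(a)\), and we let \(L_{\min}\) and \(L_{\max}\) be the smaller and the larger of \(L^1\) and \(L^2\). Running times count arithmetic operations and comparisons, and in these bounds \(B\), \(L^1\) and \(L^2\) are understood to be at least one.

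An interdiction strategy is a set \(\gamma\subseteq A\) of arcs, and its cost is \(c(\gamma):=\sum_{a\in\gamma}c(a)\). The feasible strategies form the set \(\Gamma:=\{\gamma\subseteq A\mid c(\gamma)\le B\}\). Let \(f^i_G(\gamma)\) be the least \(l^i\)-length of an \(s\)-\(t\)-path avoiding \(\gamma\), or \(\infty\) if there is no such path, and let \(f_G:=(f^1_G,f^2_G)\).

For points \(y,z\in(\N\cup\{\infty\})^2\), we write \(y\geqq z\) if \(y^1\ge z^1\) and \(y^2\ge z^2\). If also \(y\ne z\), then \(y\) \emph{dominates} \(z\). For a finite set \(Y\) of points, \(\max Y\) consists of those points of \(Y\) that no point of \(Y\) dominates.

\begin{definition}
The non-dominated points of an instance are the elements of \(Z_N:=\max f_G(\Gamma)\). A strategy \(\gamma\in\Gamma\) is efficient if \(f_G(\gamma)\in Z_N\). Solving \Problem\ means computing \(Z_N\).
\end{definition}

\begin{definition}
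A single arc from a source to a sink is a two-terminal series-parallel graph. If \(H_1\) and \(H_2\) are disjoint graphs of this kind, then so are
\begin{itemize}
\item[1)] their parallel composition, in which the two sources are merged and the two sinks are merged, and
\item[2)] their series composition, in which the sink of \(H_1\) is merged with the source of \(H_2\), and the other two terminals become source and sink.
\end{itemize}
\end{definition}

The construction of such a graph \(G\) is recorded by a binary decomposition tree \(T_G\). Its \(m\) leaves are the arcs, its \(m-1\) inner vertices are the graphs obtained by composition, and its root is \(G\). As in \cite{busam}, we regard \(T_G\) as part of the input. It can be found in linear time, cf.\ \cite{valdes}.

\section{Complexity}\label{sec:complexity}

The decision version of \Problem\ in \cite{busam} takes an instance and a point \(K\in\N^2\), and asks whether \(f_G(\gamma)\) dominates \(K\) for some \(\gamma\in\Gamma\). One family of instances settles both its complexity and the size of \(Z_N\).

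Let \(w_1,\ldots,w_k\in\N\) with \(k\ge1\), let \(M>\max_i w_i\) be an integer, and put \(w_{k+1}=\dots=w_{2k}=0\). Compose \(2k\) \emph{stages} in series, where stage \(i\) consists of \(k+1\) parallel arcs: one \emph{free} arc of length \((0,0)\) and \(k\) arcs of length \((w_i,M-w_i)\). Every arc has interdiction cost one, and \(B=k\).

\begin{lemma}\label{lem:sums}
For this instance,
\[
Z_N=\{(\sigma,\,kM-\sigma)\mid \sigma \text{ is a subset sum of } w_1,\ldots,w_k\}.
\]
\end{lemma}
\begin{proof}
A feasible strategy \(\gamma\) leaves an arc in every stage. So if \(S\) is the set of stages whose free arc lies in \(\gamma\), then
\[
f_G(\gamma)=\sum_{i\in S}(w_i,\,M-w_i).
\]
The sets \(S\) that occur are those with \(|S|\le k\). If \(|S|<k\), adding a stage to \(S\) gives a dominating point. If \(|S|=k\), the coordinate sum takes its largest possible value \(kM\), so the point is non-dominated. The first coordinates of these points are exactly the subset sums of \(w_1,\ldots,w_k\), because every subset of \(\{1,\ldots,k\}\) can be filled up to size \(k\) with indices larger than \(k\).
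\end{proof}

\begin{theorem}\label{thm:npc}
The decision version of \Problem\ lies in \(\NP\), and it is \(\NP\)-complete already for two-terminal series-parallel graphs with unit interdiction costs.
\end{theorem}
\begin{proof}
A strategy is verified by adding up its cost and computing two shortest paths. For hardness, recall that it is \(\NP\)-complete to decide, for positive integers \(w_1,\ldots,w_k,W\), whether \(W\) is a subset sum of \(w_1,\ldots,w_k\), cf.\ \cite{karp}. After doubling, all these numbers are even. Take the instance above with \(M=1+\max\{W,w_1,\ldots,w_k\}\), and let \(K=(W,\,kM-W-1)\). By Lemma~\ref{lem:sums}, some \(f_G(\gamma)\) with \(\gamma\in\Gamma\) dominates \(K\) if and only if \(W\) or \(W+1\) is a subset sum. The odd number \(W+1\) is not.
\end{proof}

Intractability is established, as in \cite{busam}, by instances whose encoding length is polynomial in \(n\) and whose number of non-dominated points is exponential in \(n\).

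\begin{theorem}\label{thm:intractable}
On two-terminal series-parallel graphs with unit interdiction costs, \Problem\ is intractable. For every \(k\ge1\), there is such an instance with \(2k+1\) vertices, \(2k(k+1)\) arcs, lengths at most \(2^k\) and \(|Z_N|=2^k\).
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:sums} to \(1,2,4,\ldots,2^{k-1}\) with \(M=2^k\). The subset sums are \(0,1,\ldots,2^k-1\).
\end{proof}

\begin{remark}
In \cite{busam}, the decision version is also described as a test of whether a strategy is efficient. Our reduction covers this reading, in which a strategy is given instead of \(K\). Append one more stage with a free arc and \(k\) arcs of length \((W,M-W-1)\), again of unit cost. Let \(\gamma_0\) consist of the new free arc and the free arcs of the \(k-1\) stages \(k+1,\ldots,2k-1\), so that \(f_G(\gamma_0)=K\). A feasible strategy containing the new free arc has coordinate sum at most \(kM-1\) and cannot dominate \(K\). The other feasible strategies give the same points as before. Hence deciding that a given feasible strategy is \emph{not} efficient is \(\NP\)-complete. Equivalently, deciding efficiency is co-\(\NP\)-complete.
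\end{remark}

\section{Solution method for two-terminal series-parallel graphs}\label{sec:spgraphs}

We sort strategies into cells according to their cost and the first player's distance. Within a cell, only one number is left to maximize.

Number the players so that \(L^1=L_{\min}\). Every distance of the first player lies in \(R:=\{0,1,\ldots,(n-1)L^1\}\cup\{\infty\}\). A \emph{cell} is a pair \((x,p)\in\{0,\ldots,B\}\times R\). For a graph \(H\) in \(T_G\), each strategy \(\gamma\) of \(H\) with \(c(\gamma)\le B\) belongs to the cell \((c(\gamma),f^1_H(\gamma))\). We define
\[
F_H(x,p):=\max\{f^2_H(\gamma)\mid \gamma \text{ is a strategy of } H \text{ in the cell } (x,p)\}.
\]
Cells that contain no strategy are called empty and are ignored.

If \(H\) is a single arc \(a\), its two strategies give
\begin{equation}\label{eq:leaf}
F_H(0,l^1(a))=l^2(a)\qquad\text{and, if } c(a)\le B,\qquad F_H(c(a),\infty)=\infty,
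\end{equation}
and all other cells are empty. If \(H\) is composed of \(H_1\) and \(H_2\), let \(u\circ v\) stand for \(u+v\) in the series case and for \(\min\{u,v\}\) in the parallel case. We compute
\begin{equation}\label{eq:rec}
F_H(x,p)=\max_{\substack{x_1+x_2=x\\ p_1\circ p_2=p}} F_{H_1}(x_1,p_1)\circ F_{H_2}(x_2,p_2),
\end{equation}
leaving the cell empty if no pair of non-empty cells qualifies.

\begin{theorem}\label{thm:correct}
For every instance of \Problem\ on a two-terminal series-parallel graph \(G\), formulas \eqref{eq:leaf} and \eqref{eq:rec} yield the table \(F_G\), and
\begin{equation}\label{eq:front}
Z_N=\max\{(p,F_G(x,p))\mid (x,p) \text{ is a non-empty cell of } G\}.
\end{equation}
\end{theorem}
\begin{proof}
Let \(H\) be composed of \(H_1\) and \(H_2\). Its strategies are the unions \(\gamma=\gamma_1\cup\gamma_2\) of independently chosen strategies of \(H_1\) and \(H_2\). In the series case, a path from source to sink consists of one such path in each part. In the parallel case, it is such a path in one of the parts. Therefore
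\begin{equation}\label{eq:split}
c(\gamma)=c(\gamma_1)+c(\gamma_2),\qquad
f^i_H(\gamma)=f^i_{H_1}(\gamma_1)\circ f^i_{H_2}(\gamma_2)\quad(i=1,2).
\end{equation}
So \(\gamma\) lies in the cell \((x,p)\) if and only if \(\gamma_1\) and \(\gamma_2\) lie in cells \((x_1,p_1)\) and \((x_2,p_2)\) with \(x_1+x_2=x\) and \(p_1\circ p_2=p\). For a fixed pair of such cells, the largest value of \(f^2_H(\gamma)\) is \(F_{H_1}(x_1,p_1)\circ F_{H_2}(x_2,p_2)\), because \(\circ\) is non-decreasing in both arguments. This proves \eqref{eq:rec}.

Every point \((p,F_G(x,p))\) belongs to \(f_G(\Gamma)\), and it equals or dominates \(f_G(\gamma)\) for all \(\gamma\) in the cell \((x,p)\). This proves \eqref{eq:front}.
\end{proof}

\begin{theorem}\label{thm:time}
On two-terminal series-parallel graphs, \(Z_N\) can be computed in time \(\mathcal{O}(mB^2n^2L_{\min}^2)\).
\end{theorem}
\begin{proof}
A table has \(N=(B+1)|R|\in\mathcal{O}(BnL_{\min})\) cells. One pass through the \(N^2\) pairs of cells evaluates \eqref{eq:rec} for all \((x,p)\), so the \(2m-1\) tables take time \(\mathcal{O}(mN^2)\). To evaluate \eqref{eq:front}, record for each first coordinate \(p\) the largest second coordinate \(g(p)\) that occurs with it. Then run through these \(p\) in decreasing order, and output \((p,g(p))\) whenever \(g(p)\) exceeds all earlier values of \(g\). This scan takes time \(\mathcal{O}(N)\).
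\end{proof}

If each cell stores a pair of cells attaining the maximum in \eqref{eq:rec}, an efficient strategy for any given point of \(Z_N\) can be traced back in time \(\mathcal{O}(m)\).

The three results are now proved. The correctness theorem of \cite{busam} is phrased in terms of particular set-valued formulas. Our algorithm does not use them, but they also follow from \eqref{eq:split}, by a direct form of the replacement argument given there. For \(H\) in \(T_G\) and \(0\le x\le B\), put \(Y(H,x):=\{f_H(\gamma)\mid c(\gamma)\le x\}\) and \(\mathcal{L}(H,x):=\max Y(H,x)\). For a single arc \(a\), the set \(\mathcal{L}(H,x)\) is \(\{l(a)\}\) if \(x<c(a)\), and \(\{(\infty,\infty)\}\) otherwise. We apply \(\circ\) to points coordinatewise, and to sets by \(X\circ X':=\{y\circ z\mid y\in X,\ z\in X'\}\).

\begin{corollary}
If the graph \(H\) in \(T_G\) is composed of \(H_1\) and \(H_2\), then
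\[
\mathcal{L}(H,x)=\max\bigcup_{j=0}^{x}\mathcal{L}(H_1,j)\circ\mathcal{L}(H_2,x-j).
\]
This recursion, too, yields \(Z_N=\mathcal{L}(G,B)\) in time \(\mathcal{O}(mB^2n^2L_{\min}^2)\).
\end{corollary}
\begin{proof}
By \eqref{eq:split}, we have \(Y(H,x)=\bigcup_{j}Y(H_1,j)\circ Y(H_2,x-j)\). The displayed union is a subset of \(Y(H,x)\). As \(\circ\) is non-decreasing, it contains a point \(z\geqq y\) for every \(y\in Y(H,x)\). The two sets therefore have the same maxima. If maxima are found by the scan above, which returns at most \(|R|\) points, then each of the \((m-1)(B+1)\) unions is listed and scanned in time \(\mathcal{O}(B|R|^2)\).
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:correct} works for any choice of the two quantities in \eqref{eq:split} that index the table. Let \(C_H(y)\) be the least cost of a strategy with \(f_H(\gamma)=y\), if there is one. Then
\[
C_H(y)=\min_{y_1\circ y_2=y}\bigl(C_{H_1}(y_1)+C_{H_2}(y_2)\bigr),\qquad
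Z_N=\max\{y\mid C_G(y)\le B\}.
\]
These tables have \(\mathcal{O}(n^2L_{\min}L_{\max})\) cells, which gives the running time \(\mathcal{O}(mn^4L_{\min}^2L_{\max}^2)\) regardless of \(B\). Thus, on two-terminal series-parallel graphs, \Problem\ is solvable in polynomial time whenever two of the numbers \(B\), \(L^1\), \(L^2\) are polynomially bounded. By Theorem~\ref{thm:intractable}, a bound on \(B\) alone does not suffice.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The results of \cite{busam} on two-terminal series-parallel graphs follow from two facts. First, the non-dominated points can encode the subset sums of any list of natural numbers. This gives \(\NP\)-completeness and intractability, both for unit interdiction costs. Second, once the cost and one distance are fixed, the best value of the other distance obeys a scalar recursion. This gives an algorithm with running time \(\mathcal{O}(mB^2n^2L_{\min}^2)\).

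Like the original instances, ours have a quadratic number of arcs, so they have \(2^{\Theta(\sqrt m)}\) non-dominated points. We have not determined the largest possible number in terms of \(m\) for two-terminal series-parallel graphs with unit costs.

\end{document}
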